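# Query learning of ordered binary decision diagrams relative to a domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learning of an $n$-node ordered binary decision diagram (OBDD) on $m$ variables, with a given ordering, from a teacher who knows the target only on a domain $D\subseteq\{0,1\}^m$. We show that the domain itself need not be learned. Our hypotheses are efficient programs rather than OBDDs.

If the learner and its hypotheses can test membership in $D$, then the target is exactly learnable on $D$ in time $\mathrm{poly}(m,n,\tau)$ with $O(n^3\tau^2\log^4 m)$ queries, and no membership query leaves $D$. Here $\tau$ is the order of the largest triangular submatrix with unit diagonal in the prefix–suffix matrices of $D$. For PAC learning with membership queries, $\tau$ can be replaced by the order of the largest identity submatrix. If $D$ is unknown and the teacher abstains outside it, then the target is PAC learnable in time polynomial in $m$, $n$ and the size of a nondeterministic automaton for $D$.

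We also prove two limits, assuming pseudorandom functions of logarithmic depth. If the teacher answers arbitrarily outside an unknown domain, polynomial-time learning is impossible even when the target and the domain have constant width. With subexponential security, polynomial dependence on each of our domain parameters is necessary in the worst case.

*Keywords:* Ordered binary decision diagram; Query learning; Exact learning; Don't-care set; Incomplete teacher

## 1. Introduction

Ordered binary decision diagrams (OBDDs) are a standard data structure for boolean functions [8]. When the variable ordering is given, they can be learned from membership and equivalence queries. Gavaldà and Guijarro [11] obtained such an algorithm from the automata learners of Angluin [1] and of Rivest and Schapire [23]. Nakamura [19] reduced the cost to $n$ equivalence queries and $O(n(\log m+n))$ membership queries, for $n$ nodes and $m$ variables. The application he points to, due to Birkendorf and Simon [6], concerns functions that matter only on a given domain.

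These algorithms query strings spliced together from pieces of different examples, and they expect a meaningful answer on each one. A teacher may be unable to label a string outside the domain, a difficulty observed in practice by Lang and Baum [15]. In this paper we ask when answers *inside* the domain suffice for efficient learning.

There are three established approaches to missing answers. The first pays for each omission separately [3], but a domain may omit exponentially many strings. The second treats "don't care" as a third value and learns the three-valued function [9,20]. Its cost depends on a deterministic description of the domain, which can be exponentially large even when the target is constant. The third searches for a smallest consistent automaton [12,16,18], which is an NP-hard task. The recent algorithm of Laumen, Snel and Vaandrager [16], for example, uses an SMT solver, and its proved query bound is exponential.

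We give algorithms whose cost depends only on how often two strings of the domain can be spliced. Three parameters $\kappa(D)\le\tau(D)\le\rho(D)$ measure this. They are the order of the largest identity submatrix, the order of the largest triangular submatrix, and the rectangle cover number, each maximized over the prefix–suffix matrices of $D$. Our results are as follows.

| Access to the domain | Model | Result |
|---|---|---|
| A test for $D$ is available to the learner and its hypotheses | exact | time $\mathrm{poly}(m,n,\tau)$, and $O(n^3\tau^2\log^4m)$ queries (Theorem 6) |
| The same | PAC with queries | time $\mathrm{poly}(m,n,\kappa)$ (Theorem 8) |
| $D$ is unknown, and the teacher abstains outside it | PAC with queries | expected time $\mathrm{poly}(m,n,\rho)$ (Theorem 11) |
| $D$ is unknown, and the teacher answers arbitrarily outside it | PAC with queries | hard at constant width, under a cryptographic assumption (Theorem 3) |

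The first result covers domains that have a small DNF formula or nondeterministic automaton, the supports of small weighted automata, and almost all subsets of $\{0,1\}^m$. The learner never sees such a representation. As in [19], the number of queries depends on $m$ only through $\log m$ once $n$ and $\tau$ are fixed. The second result also covers unions of halfspaces with arbitrary weights. The third outputs an ordinary circuit, although domains given by nondeterministic automata are themselves cryptographically hard to learn [2]. Under a subexponential cryptographic assumption, the polynomial dependence on $\kappa$, $\tau$ and $\rho$ cannot be removed (Theorem 2).

Our hypotheses are not OBDDs, and we do not solve the minimization problem of [6,16]. The subject of the paper is running time: with unlimited time, the halving algorithm learns relative to any domain with few queries.

The exact algorithm keeps several access strings for each target node and chooses among them by looking at the unread part of the input. It uses the counterexample analysis of [23]. The algorithm for unknown domains rests on Tardos's monotone version [24] of the Lovász theta function [17]. Monotonicity allows the hypothesis to compute with unreliable intermediate values without knowing which ones they are.

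Section 2 gives the definitions, and Section 3 recalls how access strings are used when there is no domain. Section 4 states the two barriers and introduces our data structure. The exact algorithm is described in Section 5 and analyzed in Section 6. Sections 7 and 8 treat PAC learning with given and with unknown domains, and Section 9 concludes. The barriers are proved in the appendices.

## 2. Preliminaries

We fix the ordering $x_1<\dots<x_m$, with $m\ge2$, and identify assignments with strings. The prefix of $x$ of length $i$ is $x_{\le i}$, the remaining suffix is $x_{>i}$, and $\lambda$ is the empty string. We call $i\in\{0,\dots,m\}$ a *cut*.

An OBDD is a rooted acyclic graph whose sinks are labeled 0 or 1. Each other node tests a variable and has a 0-edge and a 1-edge. Along every path the tested variables are strictly increasing, and variables may be skipped. The target $f$ is computed by an OBDD with at most $n$ nodes.

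For $u\in\{0,1\}^i$, let $\mathrm{node}(u)$ be the first node on the path selected by $u$ that is a sink or tests a variable after $x_i$. For strings $u,u'$ of equal length,

$$\mathrm{node}(u)=\mathrm{node}(u')\ \Longrightarrow\ f(uz)=f(u'z)\ \text{ for all } z. \tag{1}$$

An OBDD has *width* at most $w$ if $\mathrm{node}(u)$ takes at most $w$ values at each cut.

### 2.1. Learning relative to a domain

A *domain* is a nonempty set $D\subseteq\{0,1\}^m$. We consider three kinds of access.

- *Given domain.* The learner and its hypotheses may test membership in $D$ at unit cost. A membership query returns $f(x)$ and is allowed only for $x\in D$. If $D$ is given by a circuit, the hypotheses are ordinary circuits.
- *Unknown domain, abstaining teacher.* A membership query returns $f_D(x)$, which is $f(x)$ for $x\in D$ and $*$ otherwise. Hypotheses are circuits with no oracle.
- *Unknown domain, unreliable teacher.* A membership query returns $F(x)$, for a fixed boolean function $F$ that agrees with $f$ on $D$. Hypotheses are circuits with no oracle.

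In *exact learning*, an equivalence query for $h$ returns YES if $h=f$ on $D$. Otherwise it returns a counterexample in $D$, chosen by an adversary.

In *PAC learning*, the learner has membership queries and independent labeled examples from an arbitrary unknown distribution on $D$. With probability at least $1-\delta$, it must output a hypothesis of error at most $\varepsilon$.

The learner is given $n$ and an upper bound on the relevant domain parameter. We use the following form of Occam's razor [7]. Fix a class of at most $2^b$ hypotheses. Except with probability $2^be^{-\varepsilon N}$, every member of the class that is consistent with $N$ random examples has error at most $\varepsilon$.

### 2.2. Three parameters of a domain

Fix a cut $i$. Consider pairs $(u_1,z_1),\dots,(u_k,z_k)$ with $|u_a|=i$ and $u_az_a\in D$ for all $a$. The sequence is *triangular* if $u_az_b\notin D$ whenever $a<b$. It is *diagonal* if $u_az_b\notin D$ whenever $a\ne b$. Let $\tau(D)$ and $\kappa(D)$ be the greatest lengths of a triangular and of a diagonal sequence, respectively, over all cuts.

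A *rectangle* at cut $i$ is a set $\{uz:u\in U,\ z\in Z\}$ with $U\subseteq\{0,1\}^i$ and $Z\subseteq\{0,1\}^{m-i}$. Let $\rho(D)$ be the least $s$ such that, at every cut, $D$ is a union of at most $s$ rectangles. These notions come from communication complexity [14].

**Lemma 1.**

1. *$\kappa(D)\le\tau(D)\le\rho(D)$, and each parameter is subadditive under unions.*
2. *If $D$ has an $s$-term DNF formula or an $s$-state nondeterministic automaton, then $\rho(D)\le s$.*
3. *If $D$ is the set of strings of length $m$ on which an $s$-state weighted automaton over a field is nonzero, then $\tau(D)\le s$.*
4. *If $D$ is a halfspace, then $\kappa(D)=1$.*
5. *A uniformly random subset of $\{0,1\}^m$ has a triangular sequence longer than $2m+4$ with probability at most $2^{-m}$.*

**Proof.** (1) A diagonal sequence is triangular, and a rectangle inside $D$ contains at most one string $u_az_a$ of a triangular sequence. For a union, take the union of the covers, or divide a sequence according to a set containing each $u_az_a$.

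(2) Each term is a rectangle. So is the set of strings having an accepting run through a specified state at the cut.

(3) The values of the automaton on the strings $u_az_b$ form a triangular matrix with nonzero diagonal. This matrix has rank at most $s$.

(4) The weights of $u_1z_2$ and $u_2z_1$ have the same sum as those of $u_1z_1$ and $u_2z_2$. Thus one of the first two strings is in $D$ when both of the last two are.

(5) Put $k=2m+5$. In a triangular sequence of length $k$ the prefixes are distinct and so are the suffixes. Hence $k(k-1)/2$ distinct strings must be absent from $D$. The probability in question is at most $(m+1)2^{mk-k(k-1)/2}=(m+1)2^{-2k}\le 2^{-m}$. □

## 3. Access strings without a domain

The algorithms of [11,19,23] represent each known node by an *access string*, a prefix that leads to it. Running a hypothesis on $x$ can be viewed as repeatedly replacing the part of $x$ already read by an access string. This produces a sequence of spliced strings that starts at $x$ and ends at a string whose label is known.

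If $x$ is a counterexample, the two ends of the sequence have different labels. A binary search then finds one replacement that changes the label, and the learner corrects that replacement.

With a domain, this search can fail at its first query, because a spliced string need not lie in $D$. No single access string for a node need be usable with all the suffixes that occur after that node.

## 4. Data structure for learning relative to a domain

### 4.1. Direct adaptations and two barriers

The direct remedy is to learn the three-valued function $f_D$. Consider the domain $D=\{yz:|y|=|z|=m/2,\ y\ne z\}$. It has an $m$-term DNF formula, so $\rho(D)\le m$. Even for constant $f$, however, $f_D$ has $2^{m/2}$ subfunctions at the middle cut. The matrix of $D$ at that cut has rank at least $2^{m/2}-1$ over every field, so learning $D$ as a multiplicity automaton [5] does not help either.

The next two theorems limit what any method can achieve.

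**Assumption P.** There is a family of functions $g_K:\{0,1\}^k\to\{0,1\}$, each computed by a fan-in-two circuit of depth $O(\log k)$, such that polynomial-size oracle circuits distinguish $g_K$, for a random key $K$, from a random function with only negligible advantage.

Assumption P follows from the decisional Diffie–Hellman assumption or from the hardness of factoring Blum integers [21]. Its *subexponential form* requires security against circuits of size $2^{k^\gamma}$, for some $0<\gamma\le1$.

**Theorem 2.** *Assume the subexponential form of Assumption P. There are polynomial-time decidable domains $D_d$ on $m=\mathrm{poly}(d)$ variables, with $\kappa=\tau=\rho=2^d$, having the following property. No algorithm running in time $2^{O(d)}$ PAC learns width-5 OBDDs on the given domain $D_d$, with $\varepsilon=\delta=1/8$, from a total of at most $2^{d-1}$ examples and membership queries.*

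**Proof.** See Appendix A. □

**Theorem 3.** *Under Assumption P, no polynomial-time algorithm PAC learns OBDDs on an unknown domain from an unreliable teacher. This holds for $\varepsilon=\delta=1/8$, even if the target has width at most 10 and the domain has an OBDD of width at most 21 in the given ordering.*

**Proof.** See Appendix B. □

### 4.2. Splicing diagrams

Write $(i,j]$ for $\{i+1,\dots,j\}$. The *halving tree* has root $(0,m]$, and each interval $(i,j]$ with $j-i\ge2$ has the children $(i,k]$ and $(k,j]$, where $k=\lfloor(i+j)/2\rfloor$. Put $\ell=\lceil\log_2m\rceil+1$. Every position lies in at most $\ell$ intervals of the tree, of which at most $\ell-1$ are not singletons.

For a nonempty string $y$, let $\mathrm{key}(y)=y$ if $|y|=1$, and $\mathrm{key}(y)=\lambda$ otherwise. A *splicing diagram* consists of:

- a partition of $(0,m]$ into intervals of the halving tree, called *blocks*;
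- a list $R_j\subseteq\{0,1\}^j$ for each endpoint $j$ of a block, where $R_0=\{\lambda\}$ and $R_m\subseteq D$;
- the value $f(u)$ for each $u\in R_m$;
- for each block $B=(i,j]$, a set $N_B$ of *forbidden triples* $(u,a,u')$, where $u\in R_i$, $u'\in R_j$, and $a$ is the key of a string of length $j-i$.

The *run* on an input $x$ starts with $u=\lambda$ and visits the blocks from left to right. At $B=(i,j]$, let $y=x_{i+1}\cdots x_j$ and $z=x_{>j}$. The run replaces $u$ by the first $u'\in R_j$ such that

$$u'z\in D\qquad\text{and}\qquad(u,\mathrm{key}(y),u')\notin N_B. \tag{2}$$

If there is no such $u'$, the run is *stuck at $B$ with $(u,y,z)$* and outputs 0. A run that passes all the blocks outputs the stored value $f(u)$.

Thus the forbidden triples treat the variables of a long block as irrelevant to $f$. The domain may depend on all of them.

**Lemma 4.** *Let $x\in D$. Whenever the run on $x$ holds a string $u$ at an endpoint $i$, we have $ux_{>i}\in D$.*

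**Proof.** At $i=0$ this string is $x$. At later endpoints the claim is part of (2). □

## 5. Algorithm

The algorithm in Fig. 1 responds to a counterexample in one of three ways. It forbids a replacement that changed the label, or it adds an access string where the run was stuck, or it splits a block at which runs have been stuck too often. In the figure, $\tau$ is the given upper bound on $\tau(D)$.

```
Algorithm Splice-Learn(m, n, τ)
 1  p := nτ
 2  H := the diagram with the single block B = (0,m],
         R_0 = {λ}, R_m = ∅, N_B = ∅;   c_B := 0
 3  while the equivalence query for H returns a counterexample e do
 4     if the run on e is stuck at a block B = (i,j] with (u,y,z) then
 5        if c_B < p then
 6           add uy to R_j if it is not there;   c_B := c_B + 1
 7           if j = m then ask for f(uy) and store it
 8        else
 9           replace B by its two children, each with no forbidden
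             triples and counter 0; the list at the new endpoint
             is empty, and all other lists are kept
10     else
11        by binary search find a block B at which the run replaced
          u by u' with f(uyz) ≠ f(u'z)
12        add (u, key(y), u') to N_B
13  output H
```

*Fig. 1. Exact learning relative to a given domain.*

Line 11 works as follows. The run on $e$ gives the strings $ue_{>i}$, one for each endpoint, and all lie in $D$ by Lemma 4. The first is $e$. The last has label $H(e)\ne f(e)$. Hence at most $\lceil\log_2m\rceil$ membership queries locate two consecutive strings with different labels. The query in line 7 also lies in $D$, by Lemma 4.

## 6. Correctness and efficiency

Call a block *clean* if it is a singleton or if the target OBDD tests none of its variables.

**Lemma 5.** *Line 9 is never executed for a clean block.*

**Proof.** Let $B=(i,j]$ be clean. For $u$ of length $i$ and $y$ of length $j-i$, the node $\mathrm{node}(uy)$ is determined by $u$ and $\mathrm{key}(y)$. This is clear for a singleton, and in the other case $\mathrm{node}(uy)=\mathrm{node}(u)$.

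A triple $(u,a,u')$ enters $N_B$ only when $f(uyz)\ne f(u'z)$ for some $z$ and some $y$ with key $a$. By (1), it follows that for every $y$,

$$\mathrm{node}(uy)=\mathrm{node}(u')\ \Longrightarrow\ (u,\mathrm{key}(y),u')\notin N_B. \tag{3}$$

Suppose line 9 is executed for $B$. Then runs on counterexamples have been stuck at $B$ exactly $p+1$ times, say with $(u_t,y_t,z_t)$ for $t=1,\dots,p+1$. Put $v_t=u_ty_t$. By Lemma 4, $v_tz_t\in D$.

Let $s<t$ satisfy $\mathrm{node}(v_s)=\mathrm{node}(v_t)$. On the $t$th occasion $v_s$ belongs to $R_j$, and by (3) the triple $(u_t,\mathrm{key}(y_t),v_s)$ is not forbidden. The run was nevertheless stuck, so $v_sz_t\notin D$.

Among the $n\tau+1$ strings $v_t$, some $\tau+1$ lead to the same node. Their pairs $(v_t,z_t)$ form a triangular sequence of length $\tau+1$, a contradiction. □

In particular, the algorithm never tries to split a singleton.

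**Theorem 6.** *Let $D$ be any given domain with $\tau(D)\le\tau$, and let $f$ have an OBDD with at most $n$ nodes in the given ordering. Splice-Learn outputs a splicing diagram equal to $f$ on $D$. It is deterministic and runs in time $\mathrm{poly}(m,n,\tau)$. It asks $O(n^3\tau^2\log^3m)$ equivalence queries and $O(n^3\tau^2\log^4m)$ membership queries, and every membership query lies in $D$.*

**Proof.** By Lemma 5, every block that is split is not a singleton and contains a variable tested by the target. There are at most $n$ such variables, so there are at most $n(\ell-1)$ splits. Hence at most $2n\ell$ blocks ever exist.

Each block adds at most $p$ strings to the list at its right endpoint. At most $\ell$ intervals of the halving tree end at the same position. Thus every list has at most $p\ell$ members at all times.

Charge each counterexample to the block $B$ of line 4 or line 11. A block is charged at most $p+1$ times through line 4. Each charge through line 11 adds a new triple to $N_B$, because the run has just used that triple. There are at most $2(p\ell)^2$ such triples. The number of counterexamples is therefore at most

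$$2n\ell\,(2p^2\ell^2+p+1)=O(n^3\tau^2\ell^3).$$

Each counterexample causes at most $\ell$ membership queries, all in $D$. A run makes at most $2n\ell\cdot p\ell$ domain tests and table lookups, which gives the time bound. The algorithm stops only when the teacher answers YES. □

**Remark 7.** The same method learns an $n$-state DFA over an alphabet $\Sigma$ relative to a given language $D\subseteq\Sigma^*$. Define $\tau(D)$ using prefixes and suffixes of all lengths. Use a single list, initially $\{\lambda\}$, and a single forbidden set, and make one replacement per letter. Store the label of each list member that lies in $D$. The proof of Lemma 5 bounds the list by $n\tau+1$, so there are $O(|\Sigma|n^2\tau^2)$ counterexamples.

## 7. Learning from random examples

Long triangular sequences need not contain long diagonal ones. The halfspace that compares two binary numbers of length $m/2$ has $\tau\ge 2^{m/2}$ and $\kappa=1$. With random examples, only diagonal sequences matter.

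**Theorem 8.** *Let $D$ be any given domain with $\kappa(D)\le\kappa$. OBDDs with at most $n$ nodes in the given ordering are PAC learnable on $D$ by splicing diagrams in time $\mathrm{poly}(m,n,\kappa,1/\varepsilon,\log(1/\delta))$. The learner uses $\tilde O((mn^2\kappa^2+\log(1/\delta))/\varepsilon)$ examples, and every membership query lies in $D$.*

**Proof.** Let $X$ be a sample of size $N$, and put $L=\lfloor n\kappa\ln N\rfloor+1$. We build, from left to right, a diagram with singleton blocks and lists of size at most $L$. The invariant at cut $i$ is that the run on each $x\in X$ reaches a string $u_x\in R_i$ with $u_xx_{>i}\in D$ and $f(u_xx_{>i})=f(x)$. It holds at $i=0$.

Suppose it holds at $i<m$. Put

$$C=\{ua:u\in R_i,\ a\in\{0,1\}\},\qquad c_x=u_xx_{i+1},\qquad z_x=x_{>i+1}.$$

Ask for $f(cz_x)$ for all $c\in C$ and $x\in X$ with $cz_x\in D$. Say that $c$ and $c'$ *conflict* if, for some $x\in X$, both $cz_x$ and $c'z_x$ lie in $D$ and their labels differ. Say that $c$ *serves* $x$ if $cz_x\in D$ and $c$ does not conflict with $c_x$.

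We claim that at most $n\kappa$ members of $C$ suffice to serve all of $X$. For a target node $q$, let $C_q=\{c\in C:\mathrm{node}(c)=q\}$ and $X_q=\{x\in X:c_x\in C_q\}$. Choose an inclusion-minimal $A_q\subseteq C_q$ such that every $x\in X_q$ has some $c\in A_q$ with $cz_x\in D$. Such a set exists because $c_xz_x\in D$.

By minimality, each $c\in A_q$ has an example $x(c)\in X_q$ for which $c$ is the only member of $A_q$ with $cz_{x(c)}\in D$. The pairs $(c,z_{x(c)})$ form a diagonal sequence, so $|A_q|\le\kappa$. By (1), members of $C_q$ do not conflict with each other. The union of the sets $A_q$ proves the claim.

The learner does not know the sets $A_q$, but it knows which strings serve which examples. It repeatedly selects a string that serves the most examples not yet served. By the claim, each step serves at least a $1/(n\kappa)$ fraction of them, so at most $L$ steps are needed.

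Let $R_{i+1}$ be the list of selected strings, and forbid $(u,a,u')$ exactly when $ua$ and $u'$ conflict. The run on $x\in X$ now chooses a string $u'$ that serves $x$. Both $u'z_x$ and $c_xz_x$ lie in $D$, and the absence of a conflict gives $f(u'z_x)=f(c_xz_x)=f(x)$. This restores the invariant. At the last cut every selected string lies in $D$ and its label has been queried. The resulting diagram is consistent with $X$.

Each member of $R_{i+1}$ is specified by a member of $R_i$ and one bit, and each forbidden set takes $2L^2$ bits. For the fixed domain $D$, the hypothesis is therefore specified by $O(mL^2)=O(mn^2\kappa^2\log^2N)$ bits. Occam's razor gives the stated sample size. □

## 8. Learning with an unknown domain

A splicing diagram consults the domain at every step. When the domain is unknown, the hypothesis has no such test, and in general the learner cannot build one [2].

We use a different kind of hypothesis. After reading a prefix $u$, it holds one bit for each suffix in a short list $V$. Call a vector $\alpha\in\{0,1\}^V$ *faithful to $u$* if

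$$\alpha(v)=f(uv)\quad\text{for every } v\in V \text{ with } uv\in D.$$

The other coordinates are arbitrary, and the hypothesis does not know which coordinates they are. We show that a faithful vector can nevertheless be updated from one cut to the next.

Let $\rho(D)\le\rho$, and put $s=n\rho$ and $T=s^2+1$. We use $f$ and $D$ only through the following property.

**(C)** At every cut, each of $f_D^{-1}(0)$ and $f_D^{-1}(1)$ is a union of at most $s$ rectangles.

To see (C), divide the prefixes of each rectangle in a cover of $D$ according to their nodes. By (1), the label within each part depends only on the suffix. Then divide the suffixes according to that label.

We need the following published result, which is based on approximating the Lovász theta function.

**Lemma 9** (Tardos [24]). *There is a $\{0,1\}$-valued function $\Phi$ of graphs on $\{1,\dots,T\}$, computable in time polynomial in $T$, with three properties. Adding an edge never decreases $\Phi$. If $G$ has a clique of size $s+1$, then $\Phi(G)=1$. If $G$ is $s$-colorable, then $\Phi(G)=0$.*

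The next lemma is the main step. The number of suffixes it produces depends only logarithmically on the number of values to be predicted. Its proof turns a test into a predictor by a hybrid argument, as in Vadhan's reduction from learning to refutation [25], and then uses the weighting scheme of RankBoost [10].

**Lemma 10.** *Fix a cut, and let $S$ be a nonempty set of prefix–suffix pairs $(u,z)$ at that cut with $uz\in D$. Put $J=\lceil32T^2\ln|S|\rceil$. With queries to $f_D$, one can find in expected time $\mathrm{poly}(m,T,|S|)$ a set $V$ of at most $JT$ suffixes and, for each suffix $z$ occurring in $S$, a function $H_z:\{0,1\}^V\to\{0,1\}$ such that*

$$H_z(\alpha)=f(uz)\quad\text{for all }(u,z)\in S\text{ and all }\alpha\text{ faithful to }u.$$

*Each $H_z$ has a description of $O((JT)^2+1)$ bits, from which it can be evaluated in polynomial time without queries.*

**Proof.** The *label* of $(u,z)\in S$ is $f(uz)$. Let $S_1$ and $S_0$ be the sets of pairs with labels 1 and 0. If either is empty, take $V=\emptyset$ and constant functions. Assume that both are nonempty.

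*Step 1: graphs.* For a sequence $\pi=(p_1,\dots,p_T)$ of pairs $p_a=(u_a,z_a)\in S$, define a graph $G(\pi)$ on $\{1,\dots,T\}$. For $a<c$, the edge $\{a,c\}$ is present exactly when

$$f_D(u_cz_a)=1,\qquad\text{or}\qquad f_D(u_cz_a)=*\ \text{ and }\ p_c\in S_0. \tag{4}$$

If all the $p_a$ lie in $S_1$, then by (C) some $s+1$ of them lie in one rectangle of $f_D^{-1}(1)$. They form a clique, so $\Phi(G(\pi))=1$. If all lie in $S_0$, color each index by a rectangle of $f_D^{-1}(0)$ containing its pair. This is a proper $s$-coloring, so $\Phi(G(\pi))=0$.

*Step 2: weak predictors.* A *template* $W$ consists of an index $t$ and pairs $p_a\in S$ for all $a\ne t$. For $p\in S$, let $h_W(p)=\Phi(G(\pi))$, where $\pi$ is obtained by setting $p_t=p$.

Let $P$ and $Q$ be distributions on $S_1$ and $S_0$. The *advantage* of $W$ is $\mathbb E_Ph_W-\mathbb E_Qh_W$. Let $\varphi_t$ be the expectation of $\Phi(G(\pi))$ when the first $t$ pairs are drawn from $P$ and the others from $Q$, all independently. Step 1 gives $\varphi_0=0$ and $\varphi_T=1$.

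Choose $t$ uniformly, and draw $p_a$ from $P$ for $a<t$ and from $Q$ for $a>t$. The expected advantage of this random template is

$$\frac1T\sum_{t=1}^T(\varphi_t-\varphi_{t-1})=\frac1T.$$

An advantage is at most 1, so it is at least $1/(2T)$ with probability at least $1/(2T)$. The advantage of a template can be computed exactly by evaluating $h_W$ on $S$. Thus a template of advantage at least $1/(2T)$ is found after at most $2T$ trials in expectation.

*Step 3: boosting.* Put $\eta=1/(4T)$. We choose $J$ templates in turn. Let $\sigma(p)$ be the sum of $h_W(p)$ over the templates chosen so far, and let

$$Z_1=\sum_{p\in S_1}(1+\eta)^{-\sigma(p)},\qquad Z_0=\sum_{p\in S_0}(1+\eta)^{\sigma(p)}.$$

Take $P$ and $Q$ proportional to the terms of these sums, and choose the next template by Step 2. Write $A=\mathbb E_Ph_W$ and $A'=\mathbb E_Qh_W$, so that $A-A'\ge2\eta$. The product $Z_1Z_0$ is multiplied by

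$$\Bigl(1-\frac{\eta A}{1+\eta}\Bigr)(1+\eta A')\le\exp\bigl(-\eta(A-A')+\eta^2\bigr)\le e^{-\eta^2}.$$

Initially $Z_1Z_0\le|S|^2/4$, so after $J$ rounds $Z_1Z_0<1$. Every term of the expanded product is then less than 1. This means that $\sigma(p)>\sigma(p')$ for all $p\in S_1$ and $p'\in S_0$. Put $\theta=\min_{p\in S_1}\sigma(p)$. All weights are rational numbers of polynomial length, so the sampling takes expected polynomial time.

*Step 4: removing the queries.* Let $V$ consist of the suffixes in the chosen templates. For a chosen template $W$ with index $t$, a suffix $z$ and a vector $\alpha\in\{0,1\}^V$, define a graph $G_W(z,\alpha)$ as follows. For $a<t$, the edge $\{a,t\}$ is present if and only if $\alpha(z_a)=1$. All other edges are given by (4) with $z_t=z$. These other edges involve neither the prefix nor the label of $p_t$, so they can be computed by queries now and stored. Define

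$$H_z(\alpha)=1\iff\sum_W\Phi(G_W(z,\alpha))\ge\theta,$$

where the sum is over the $J$ chosen templates.

Let $p=(u,z)\in S$, let $\alpha$ be faithful to $u$, and let $\pi$ be obtained from $W$ by setting $p_t=p$. The graphs $G_W(z,\alpha)$ and $G(\pi)$ can differ only on edges $\{a,t\}$ with $a<t$ and $f_D(uz_a)=*$.

If $p\in S_1$, all those edges are absent from $G(\pi)$. By monotonicity, $\Phi(G_W(z,\alpha))\ge h_W(p)$, and the sum is at least $\sigma(p)\ge\theta$. If $p\in S_0$, all those edges are present in $G(\pi)$. Then $\Phi(G_W(z,\alpha))\le h_W(p)$, and the sum is at most $\sigma(p)<\theta$. In both cases $H_z(\alpha)=f(uz)$.

Finally, $H_z$ is specified by $J$ graphs on $T$ vertices, $J$ indices, at most $JT$ pointers into $V$, and $\theta$. □

**Theorem 11.** *Let $D$ be an unknown domain with $\rho(D)\le\rho$, and let the teacher abstain outside $D$. OBDDs with at most $n$ nodes in the given ordering are PAC learnable on $D$ in expected time $\mathrm{poly}(m,n,\rho,1/\varepsilon,\log(1/\delta))$. The output is an ordinary boolean circuit.*

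**Proof.** Let $X$ be a sample of size $N\ge2$. For a sufficiently large absolute constant $c$, the number $L=\lceil cT^3\ln(NT)\rceil$ satisfies $T\lceil32T^2\ln(NL)\rceil\le L$.

We construct sets $V_i\subseteq\{0,1\}^{m-i}$ of size at most $L$ from right to left, starting with $V_m=\{\lambda\}$. Given $V_i$, use membership queries to form

$$S^{(i)}=\{(x_{\le i-1},\,x_iv):x\in X,\ v\in V_i,\ x_{\le i}v\in D\}.$$

This set has at most $NL$ members. Lemma 10, at cut $i-1$, gives a set $V_{i-1}$ of size at most $L$ and functions $H^{(i)}_z$. If $S^{(i)}$ is empty, take $V_{i-1}=\emptyset$. If a suffix $z=av$, with $a\in\{0,1\}$ and $v\in V_i$, does not occur in $S^{(i)}$, let $H^{(i)}_z$ be the constant 0.

The members of $V_0$ are complete strings. Query them, and let $\alpha_0(v)=1$ exactly when $f_D(v)=1$. On input $x$, the hypothesis computes

$$\alpha_i(v)=H^{(i)}_{x_iv}(\alpha_{i-1})\qquad(v\in V_i,\ i=1,\dots,m)$$

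and outputs $\alpha_m(\lambda)$.

Let $x\in X$. We show by induction that $\alpha_i$ is faithful to $x_{\le i}$. This holds at $i=0$ by construction. If $v\in V_i$ and $x_{\le i}v\in D$, then $(x_{\le i-1},x_iv)\in S^{(i)}$. Lemma 10 and the induction hypothesis give $\alpha_i(v)=f(x_{\le i}v)$, as required. Since $x\in D$, the output is $\alpha_m(\lambda)=f(x)$.

The hypothesis is thus consistent with $X$. It is specified by $\alpha_0$ and at most $2mL$ functions of $O(L^2)$ bits each, for a total of $O(mT^9\log^3(NT))$ bits. By Occam's razor, a sample size polynomial in $m$, $T$, $1/\varepsilon$ and $\log(1/\delta)$ suffices. The hypothesis is evaluated in polynomial time without queries, so it can be output as a circuit. □

By Lemma 1, Theorem 11 applies whenever the unknown domain has a polynomial-size DNF formula or nondeterministic automaton. Nothing is assumed about the complement of the domain.

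## 9. Conclusions

OBDDs with a given ordering remain efficiently learnable when the teacher knows the target only on a domain, provided that strings of the domain can be spliced often enough. For a given domain, it suffices to exclude long triangular sequences for exact learning, and long diagonal sequences for PAC learning. For an unknown domain and an abstaining teacher, small rectangle covers suffice for PAC learning. Under the stated cryptographic assumptions, the dependence on these parameters is necessary in the worst case, and abstention cannot be replaced by arbitrary answers.

The parameters do not characterize learnability for each individual domain, and we have not optimized the exponents. We do not know whether Theorems 8 and 11 extend to exact learning with adversarial counterexamples.

## Appendix A. Proof of Theorem 2

We use the input-repetition technique of [13,22]. By Barrington's theorem [4], a fan-in-two circuit of depth $h$ has a width-5 branching program of length at most $4^h$ in which each instruction reads one input bit. Hence all the functions $g_K$ have such programs of a common length $r=\mathrm{poly}(k)$, and we may take $r\ge2$. Let the $t$th instruction read its bit from the $t$th of $r$ consecutive groups of $k$ variables. This gives an OBDD $b_K$ of width at most 5 on $rk$ variables such that

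$$b_K(z^r)=g_K(z)\qquad\text{for all } z\in\{0,1\}^k.$$

Put $k=\lceil d^{2/\gamma}\rceil$ and $D_d=\{(y0^{k-d})^r:y\in\{0,1\}^d\}$. At cut $k$ the members of $D_d$ form a diagonal sequence, and $\rho(D_d)\le|D_d|$. So all three parameters equal $2^d$.

Suppose a learner as in the theorem exists. Given an oracle $g$, simulate it under the uniform distribution on $D_d$, labeling $z^r$ by $g(z)$ and enforcing its time and query bounds. Evaluate its hypothesis on all of $D_d$, and accept if the error is at most $1/8$.

If $g=g_K$, this test accepts with probability at least $7/8$. If $g$ is random, at least half of the labels have not been seen and are independent of the hypothesis. By the Chernoff bound, the test then accepts with probability $o(1)$. The test has size $2^{O(d)}$, which is less than $2^{k^\gamma}$ for large $d$. This contradicts the assumption. □

## Appendix B. Proof of Theorem 3

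Take $b_K$ and $r$ as in Appendix A. The set $\Delta=\{z^r:z\in\{0,1\}^k\}$ is a linear subspace of $\mathbb F_2^{rk}$. Choose $a_1,\dots,a_k$ independently and uniformly from $\Delta^\perp$, and put

$$\beta_j(y)=b_K(y)\oplus\langle a_j,y\rangle.$$

Then $\beta_j(z^r)=g_K(z)$ for every $j$. Write an input of length $m=rk^2$ as $x=y_1\cdots y_k$, with $|y_j|=rk$. Define

$$f(x)=\beta_1(y_1),\qquad D=\{x:\beta_1(y_1)=\dots=\beta_k(y_k)\}.$$

Each $\beta_j$ has width at most 10, and so does $f$. An OBDD for $D$ also remembers $\beta_1(y_1)$ and has a rejecting sink, so its width is at most 21. The examples are the strings $z^{rk}$ for uniform $z$. They lie in $D$ and have label $g_K(z)$.

Define the teacher $F$ by two cases.

1. If some $y_j$ lies in $\Delta$, take the first such $j$, write $y_j=z^r$, and answer $g_K(z)$.
2. Otherwise answer $\beta_1(y_1)\wedge\dots\wedge\beta_k(y_k)$.

On $D$, both cases return the common value of the $\beta_j(y_j)$. Hence $F=f$ on $D$. Let $F_0$ agree with $F$ in case 1 and answer 0 in case 2.

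Consider a learner that asks at most $q=\mathrm{poly}(k)$ queries, and run it with $F_0$. Neither the examples nor $F_0$ depend on $a_1,\dots,a_k$, so the queries are independent of these vectors.

For a query in case 2, every $y_j$ lies outside $\Delta=(\Delta^\perp)^\perp$. The bits $\langle a_j,y_j\rangle$ are then independent and uniform, so $F$ and $F_0$ differ on that query with probability $2^{-k}$. With the same examples and random bits, the runs with $F$ and with $F_0$ therefore coincide except with probability $q2^{-k}$.

Suppose the learner runs in polynomial time and succeeds with $\varepsilon=\delta=1/8$. With $F_0$, it outputs a circuit $h$ of error at most $1/8$ with probability at least $7/8-o(1)$. This run can be simulated with an oracle $g$ in place of $g_K$. After the simulation, draw a new uniform $z$ and accept if $h(z^{rk})=g(z)$.

For $g=g_K$, the acceptance probability is at least $(7/8)^2-o(1)$, which exceeds $3/4$ for large $k$. For a random $g$ it is $1/2+o(1)$. This contradicts Assumption P. □
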